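# Overfitting in Grammatical Inference: The Learning Curve of the Smallest Automaton

Claude

*Autonomous unpublished manuscript*

**Abstract**

State merging algorithms and exact solvers look for a small deterministic automaton that fits every label of a sample. We determine what the smallest one learns when a fraction $\eta$ of the labels is flipped. For $m$ random words and a random target with $m^c$ states, its generalization error is $\min\{1/2,\ \eta/(2-2^c)\}$, up to terms that vanish for large samples and large alphabets. We also determine its number of states. At $c=0$ and $c=1$, the formulas are asymptotically exact over every alphabet of at least two letters. Noise thus creates a polynomially long range of sample sizes in which the target is statistically learnable, but the smallest automaton is no better than a coin. Beyond this range it is a weak hypothesis for every target. The proof shows that the smallest automaton contains a one-sided confidence oracle.

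## 1. Introduction

Much of grammatical inference rests on one principle: among the deterministic finite automata (DFA) that agree with the sample, choose a smallest one (Gold, 1978). Such a DFA is hard to compute, even approximately (Chalermsook et al., 2014). The state merging algorithms RPNI (Oncina & García, 1992) and EDSM (Lang et al., 1998) approach it greedily, and satisfiability solvers find it on small instances (Heule & Verwer, 2010). With correct labels, the principle is justified by Occam's razor (Blumer et al., 1987): a target with $k$ states is learned as soon as the number $m$ of words is much larger than $k\log k$.

With noisy labels, experiments show that exact fitting inflates both the size and the error of the DFA. This led Sebban and Janodet (2003) to relax the merging rule. Janodet, Nock, Sebban and Suchier (2004) then combined several DFA by boosting, with the help of a *confidence oracle* that vouches for some labels and leaves the others in doubt. Noise has also been studied for learners that ask queries (Ron & Rubinfeld, 1995; Ye et al., 2024). To our knowledge, however, the damage done to the principle itself has not been quantified. We ask two questions: (i) how large and how accurate is the smallest DFA that fits a noisy sample? (ii) when is it a weak hypothesis, which a vote could improve?

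Mallinar et al. (2022) call overfitting *tempered* if some predictive power survives, and *catastrophic* otherwise. The closest earlier result is due to Manoj and Srebro (2023). They prove that the shortest *program* fitting randomly flipped labels is tempered: its disagreement with the target tends to the noise rate $\eta$. Harel et al. (2024) prove tempered overfitting for minimal threshold networks. Both arguments evaluate the target and a table of exceptions separately, so that their sizes add. By analogy, one would expect the smallest DFA to be tempered once $m\gg k\log k$.

This expectation is wrong. A DFA reads its input once, and must remember the state of the target while it looks for exceptions. For a random target with $k=m^c$ states, we show that the error is

$$e^*=\min\Big\{\frac12,\ \frac{\eta}{2-2^c}\Big\}.$$

Overfitting is therefore catastrophic up to the sample size

$$m=k^{1/\log_2(2-2\eta)}.$$

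This exponent exceeds 1 for every $\eta>0$, and tends to infinity as $\eta\to1/2$. Above it, the smallest DFA is a weak hypothesis for *every* target. In contrast, minimizing the training error over $k$-state DFA succeeds whenever $m\gg k\log k$ (Angluin & Laird, 1988).

The formula comes from the kind of oracle used by Janodet et al. (2004). The cheapest way to fit the sample is first to flag a set of suspicious words, containing all the mislabeled ones and many others. Unflagged words are passed to the target. Flagged words are memorized, and the state of the target is forgotten. We construct this automaton, and we prove that every smallest DFA divides the words in the same way.

For $0<c<1$, the formula is proved up to an error that tends to zero as the alphabet grows. The two endpoints, the weak learning guarantee and a lower bound on the error near $c=1$ hold over every alphabet, including the binary one. Our construction uses the table sharing of Lupanov (1965) and the random codebooks of Shannon (1959). Lemma 1 adapts the information argument of Manoj and Srebro (2023).

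Section 2 fixes the model. Section 3 builds a small consistent DFA around a confidence oracle, and Section 4 proves the lower bounds. Section 5 states and proves the resulting theorems, with their consequences for votes of automata.

## 2. The Smallest Consistent DFA

The alphabet $\Sigma$ has a fixed size $d\ge2$. All DFA are complete; completing a partial one costs one state. We write $q\cdot w$ for the state reached from $q$ by the word $w$. A DFA outputs $+1$ on accepted words and $-1$ on the others. Logarithms are in base 2 unless indicated. We write $H$ for the binary entropy and $D(\cdot\|\cdot)$ for the Kullback–Leibler divergence, where a number stands for a Bernoulli law.

A *random word* has a length uniform in $\{\ell+1,\dots,2\ell\}$ and independent uniform letters. The *target* is a DFA with $k$ states, computing a function $f$. In a *random target*, all transitions and all outputs of states are independent and uniform. The sample consists of $m$ independent random words $x_i$ with labels $\xi_if(x_i)$. The signs $\xi_i$ are independent, and equal $-1$ with a fixed probability $\eta\in(0,1/2)$. We let $m\to\infty$ with

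$$3\log_dm\le\ell\le m^{o(1)},\qquad k\log m=o(m),\qquad \frac{\log k}{\log m}\to c\in[0,1].$$

"With high probability" (w.h.p.) means with probability tending to 1. The sample words are distinct w.h.p., so some DFA is *consistent*, that is, fits all the labels.

For a DFA $A$ with $n$ states computing a function $h$, we define the error and the normalized size by

$$\mathrm{err}(A)=\Pr_x[h(x)\ne f(x)],\qquad \nu(A)=\frac{(d-1)\,n\log m}{m}.$$

The following constants are used throughout:

$$\tau=1-c,\qquad \rho=\max\{\eta,\,1-2^{-\tau}\},\qquad \sigma=\frac\eta\rho,\qquad e^*=\frac\sigma2,\qquad \Phi=1-\frac{D(\eta\|\rho)}{\tau}.$$

When $\rho=\eta$, which includes $\tau=0$, we take $\Phi=1$. We will see that $\sigma$ is the fraction of suspicious words, $\rho$ the noise rate among them, and $\Phi$ the optimal normalized size. For $c=0$ we have $e^*=\eta$ and $\Phi=H(\eta)$.

Some assumption on the words is necessary. Take a prime $p>m^3$ and $N=\mathrm{lcm}(1,\dots,p-1)$. Draw unary words of length $Nu+b$, with $u\in\{1,\dots,p\}$ and $b\in\{0,1\}$ uniform, and let the target be the parity of the length. A DFA with at most $p$ states sees only $b$, unless it is a cycle of length $p$. So w.h.p. a single wrong label forces the smallest DFA to be such a cycle, and its error is exactly $1/2$.

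We use the method of types (Cover & Thomas, 2006, Theorem 11.2.1). If $\hat P$ is the empirical law of $m$ independent draws from a law $P$ on $j$ points, then $\Pr[D(\hat P\|P)>t]\le(m+1)^j2^{-mt}$. Consider a family of at most $2^B$ statistics, chosen before the sample, each taking a bounded number of values. By a union bound, all of them satisfy

$$D(\hat P\|P)\le B/m+m^{-1/2},\tag{1}$$

except with probability $2^{-\sqrt m}m^{O(1)}$. We may therefore apply (1) to polynomially many families at once.

**Lemma 1** *Fix a constant $M$, a target, and a set $S$ of words. W.h.p., every consistent DFA $A$ with $\nu(A)\le M$ satisfies*

$$\nu(A)\ge H(\eta)+D(\eta\|\mathrm{err}(A))+\eta\,\big(\Pr[S\mid h\ne f]-\Pr[S]\big)^2-o(1).$$

**Proof:** Number the reachable states in breadth-first order. If there are $n$ of them, then $n-1$ transitions form the search tree, and only the other $(d-1)n+1$ need an endpoint. So DFA with at most $n$ states compute at most $2^{(d-1)n\log n+O(n)}$ functions, a standard count (Ishigami & Tani, 1997).

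Apply (1) to the statistics $(\xi,\,h(x)f(x),\,1_S(x))$. Each divergence is at most $\nu(A)+o(1)$. Let $\hat\eta$ be the fraction of mislabeled words, and $\hat b$ the fraction of these that lie in $S$. On the sample $hf=\xi$, whereas on a fresh example $\xi$ is independent of $x$. By the chain rule, the divergence is at least

$$\hat\eta\log\frac1{\mathrm{err}(A)}+(1-\hat\eta)\log\frac1{1-\mathrm{err}(A)}+\hat\eta\,D\big(\hat b\,\big\|\Pr[S\mid h\ne f]\big).$$

W.h.p. $\hat\eta=\eta+o(1)$ and $\hat b=\Pr[S]+o(1)$. Since $\nu(A)\le M$, both logarithms are bounded. Pinsker's inequality, applied to the last term, concludes the proof. □

## 3. Fitting the Noise using a Confidence Oracle

In this section the target is arbitrary and $\delta>0$ is a small constant. We call a quantity *negligible* if it is $m^{1-\Omega(1)}$.

A negligible number of misclassified words can be repaired with a negligible number of states. To repair $t$ words, put their prefix tree in front of the DFA, and send each transition that leaves the tree to the state the old DFA would have reached. Keep all outputs except those of the $t$ words. This adds at most $2\ell t+1$ states.

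Our first component distributes the words evenly over transitions whose endpoints remain to be chosen. We call these transitions *buckets*.

**Lemma 2** *Let $A_0$ be a DFA with at most $m^{1-2\delta}$ states, and let $\mu=\Theta(\log m/m)$. There is an acyclic automaton, the* sorter, *with at most $(1+o(1))/((d-1)\mu)$ states, that reads $u=(1+o(1))\log_dm$ letters and has the following properties:*

- *each bucket is reached with probability $(1-o(1))\mu$;*
- *all prefixes in a bucket lead to the same state of $A_0$;*
- *the probability of reaching no bucket is $m^{-\Omega(1)}$.*

**Proof:** Let $p=\lfloor(1-\delta)\log_dm\rfloor$. Let $u$ be the least integer with $\mu d^u\ge\log m$, and let $g=\lfloor\mu d^u\rfloor=\Theta(\log m)$.

Read $p$ letters with a complete tree, which has $O(m^{1-\delta})$ states. Pack the prefixes of length $p$ into groups of $g$ that lead to the same state of $A_0$. Fewer than $g$ prefixes per state are left over. They have total probability at most $m^{-\delta+o(1)}$, and we send them to a sink.

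Send each group to the root of its own complete tree, which reads $u-p$ more letters. The $d^{u-p}$ transitions leaving this tree are buckets, each of probability $gd^{-u}=(1-o(1))\mu$. The tree has fewer than $d^{u-p}/(d-1)$ states, and there are at most $d^u/g$ buckets in all. □

Put $r=\lfloor(\delta/2)\log_dm\rfloor$. A *table* is a complete tree that reads $r$ letters. It has $O(m^{\delta/2})$ states and $d^r$ outgoing transitions, its *exits*. Many buckets will share a table, and the information about the sample is stored in the choice of a table by each bucket.

**Lemma 3** *Fix $\theta>0$. Take at most $\theta m$ words whose first $\lceil(1+\delta)\log_dm\rceil$ letters are independent and uniform, with arbitrary labels. W.h.p., some DFA of normalized size at most $\theta/(1-3\delta)+o(1)$, the* memorizer, *fits all but a negligible number of them.*

**Proof:** Use the sorter with a one-state $A_0$ and $\mu=(1-3\delta)\log m/(\theta m)$. Call a bucket regular if it receives at most $(1-2\delta)\log m$ words, and these have distinct blocks of next $r$ letters. By Chernoff's bound and a union bound over pairs in a bucket, a given word fails to reach a regular bucket with probability $m^{-\Omega(1)}$. By Markov's inequality, the number of such words is negligible w.h.p.

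Draw $\lceil m^{1-\delta}\rceil$ tables, and send each exit to an accepting or a rejecting sink according to a fair coin. These tables have a negligible number of states. Each fits a given regular bucket with probability at least $m^{-(1-2\delta)}$, so none does with probability at most $\exp(-m^\delta)$. Thus w.h.p. every regular bucket can be connected to a table that fits it. □

The memorizer stores about $\log m$ bits per bucket. If the state of the target has to be preserved, each of the $k$ states needs its own tables, and a bucket stores only about $\log(m/k)\approx\tau\log m$ bits. Algorithm 1 uses these more expensive bits only to decide which words are suspicious.

It applies when $\sigma<1$. Let $\kappa=(\sigma-\eta)/(1-\eta)$. Suppose that we flag every mislabeled word, and each other word with probability $\kappa$. A word is then flagged with probability $\sigma$, and the mutual information between the flag and the noise is

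$$I=\eta\log\frac1\sigma+(1-\eta)D(\kappa\|\sigma)=H(\eta)-\sigma H(\rho)>0.$$

Here $\log(1/(1-\rho))=\tau$, which gives $I=\tau(1-\sigma)-D(\eta\|\rho)$. Hence

$$I/\tau+\sigma=\Phi.\tag{2}$$

```
λ ← (τ − 3δ)(log m)/I;
build the sorter for the target, with μ = λ/m;
for all states v of the target do
    draw ⌈m^(τ−δ)⌉ tables, flagging each exit with probability σ;
    send each unflagged exit w to the state v·w of a copy of the target;
for all buckets, with target state v and b correctly labeled words, do
    connect the bucket to a table of v that flags all its mislabeled
    words and exactly ⌊κb⌋ others (to a sink if there is none);
send all flagged exits to one memorizer, built for the flagged words;
repair the words that are still misclassified;
```

*Algorithm 1: Construction of a small consistent DFA, given the target.*

**Lemma 4** *For every target, w.h.p. some consistent DFA has $\nu\le\Phi+o(1)$.*

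**Proof:** If $\sigma=1$, then $\Phi=1$. Apply Lemma 3 with $\theta=1$, repair, and let $\delta\to0$.

Otherwise $\tau>0$. Take $\delta<\tau/3$ and run Algorithm 1. The sorter has normalized size at most $I/(\tau-3\delta)+o(1)$. The tables have $O(km^{\tau-\delta/2})$ states, which is negligible, and so is the copy of the target.

Call a bucket regular if two conditions hold. Its numbers $a$ of mislabeled words and $b$ of other words are within a factor $1\pm\delta/2$ of $\eta\lambda$ and $(1-\eta)\lambda$, and its words have distinct blocks of next $r$ letters. As in Lemma 3, all but a negligible number of words reach regular buckets.

By Stirling's formula, a random table suits a regular bucket with probability

$$\sigma^a\Pr\big[\mathrm{Bin}(b,\sigma)=\lfloor\kappa b\rfloor\big]\ge2^{-(1+\delta/2)I\lambda-O(\log\lambda)}\ge m^{-(\tau-2\delta)}.$$

So w.h.p. every regular bucket finds a table. Its unflagged words are correctly labeled, and the copy of the target fits them.

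W.h.p. at most $(\sigma+\delta)m$ words are flagged. The flags depend only on the noise, the tables and the first $u+r$ letters of the words. The later letters are therefore independent and uniform. There are enough of them for Lemma 3, because $\ell\ge3\log_dm$. After the repair,

$$\nu\le\frac{I}{\tau-3\delta}+\frac{\sigma+\delta}{1-3\delta}+o(1).$$

Let $\delta\to0$ and use (2). □

## 4. Finding the Oracle in an Arbitrary DFA

An arbitrary DFA need not resemble that of Algorithm 1. It may have cycles, and it may use one state for several purposes. We now isolate the words on which it follows the target, and show that this part of the DFA has a short description. Throughout the section $c>0$, so that $\ell=k^{o(1)}$.

### 4.1. Two Properties of Random Targets

For two states $q,v$, possibly of different automata, let $C_r(q,v)$ be the expected product of the outputs of $q\cdot w$ and $v\cdot w$, for a uniform word $w$ of length $r$. Put $t_0=\lceil\log_dk\rceil$ and $r_0=\lceil(\log k)^{2/3}\rceil$.

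Two target states $v,v'$ are *confusable* if $|C_r(v,v')|>1/\log k$ for some $r\in[r_0,2\ell]$. Each state is confusable with itself. We write $s_t$ for the state of the target after $t$ uniform letters.

**Lemma 5** *W.h.p., a random target satisfies:*

*(a) $\sum_v\Pr[s_t=v]^2\le k^{-1+o(1)}$ for all $t\in[t_0,2\ell]$;*

*(b) there are at most $k^{1+o(1)}$ confusable pairs.*

**Proof:** Expose the transitions only when they are used. If we start from at most two states and use $k^{o(1)}$ transitions, then with probability $1-k^{-1+o(1)}$ every newly exposed transition leads to a state not seen before. Call this event freshness.

For (a), two independent words of length $t\ge t_0$ are equal with probability at most $1/k$. Otherwise they reach different states under freshness. So the sum has expectation at most $k^{-1+o(1)}$. Add over $t$ and apply Markov's inequality.

For (b), fix $v\ne v'$ and $r\in[r_0,2\ell]$, and let $p=2\lceil\sqrt{\log k}\rceil$. The moment $\mathbb E[C_r(v,v')^p]$ is the expected product of the outputs of the states $v\cdot w_i$ and $v'\cdot w_i$, for independent words $w_1,\dots,w_p$ of length $r$.

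Under freshness, if some $w_i$ differs from all the others, one output occurs exactly once in the product, and the conditional expectation is zero. If no $w_i$ does, at least $p/2$ words repeat an earlier one. This has probability at most $2^p(p/d^r)^{p/2}\le1/k$ for large $k$. The moment is thus at most $k^{-1+o(1)}$, and

$$\Pr\big[|C_r(v,v')|>1/\log k\big]\le(\log k)^p\,k^{-1+o(1)}=k^{-1+o(1)}.$$

Add over $r,v,v'$ and apply Markov's inequality. □

For the rest of the section, we fix a target satisfying Lemma 5.

### 4.2. Tracked Words

Fix constants $\gamma,\delta\in(0,1)$ and $M$, and put $L=\lfloor3/\gamma\rfloor$. Let $A$ be any DFA with $n$ states and $\nu(A)\le M$, and let $q_t$ be its state after $t$ letters. All estimates below are uniform in $A$.

A target state is *ambiguous* if it is confusable with more than $m^\delta$ states. For a state $q$ of $A$ and a target state $v$, set

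$$\phi(q,v)=\frac1\ell\sum_{r=0}^{2\ell}C_r(q,v)^2.$$

By a fixed rule, choose a maximal set $R(q)$ of pairwise non-confusable, non-ambiguous states $v$ with $\phi(q,v)\ge\gamma$. Let $\Lambda(q)$ be the set of states confusable with some member of $R(q)$. These are the target states for which $q$ may stand.

Let $Q_v=\{q:v\in\Lambda(q)\}$. Call $v$ *exceptional* if it is ambiguous or if $|Q_v|>m^{\tau+2\delta}$. A word $x$ with $\ell<|x|\le2\ell$ is *tracked* if, for every $t\in[t_0,|x|]$, the state $s_t$ belongs to $\Lambda(q_t)$ and is not exceptional.

**Lemma 6** *For large $m$, $|R(q)|\le L$ for every $q$. Moreover,*

$$\big|\mathbb E[h(x)f(x)\,1_{x\text{ untracked}}]\big|\le\sqrt\gamma+o(1).$$

**Proof:** Write $R=R(q)$. For $r_0\le r\le2\ell$, consider the functions computed from the states of $R$ on words of length $r$. Their Gram matrix has unit diagonal, and its other entries are at most $1/\log k$ in absolute value. Its norm is at most $1+|R|/\log k$. Since the function computed from $q$ has unit norm, the same bound holds for $\sum_{v\in R}C_r(q,v)^2$. Therefore

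$$\gamma|R|\le\frac{r_0}\ell|R|+2\Big(1+\frac{|R|}{\log k}\Big).$$

As $r_0=o(\ell)$, this gives $|R|\le L$.

It follows that $\sum_v|Q_v|\le nLm^\delta$. Together with Lemma 5(b), this shows that at most $km^{-\delta+o(1)}$ states are exceptional. By Lemma 5(a) and the Cauchy–Schwarz inequality, the probability of visiting one of them at some time in $[t_0,2\ell]$ is at most $m^{-\delta/2+o(1)}$.

Generate $x$ by cutting an infinite sequence of uniform letters at an independent length. Let $t$ be the first time, from $t_0$ on, at which the tracking condition fails. The word is untracked exactly when $t\le|x|$. The cases where $s_t$ is exceptional contribute $o(1)$.

In the other cases, $s_t$ is non-ambiguous and outside $\Lambda(q_t)$. The maximality of $R(q_t)$ gives $\phi(q_t,s_t)<\gamma$. Given the letters up to this stopping time, the expectation of $h(x)f(x)1_{|x|\ge t}$ is

$$\frac1\ell\sum_{j=\max(t,\ell+1)}^{2\ell}C_{j-t}(q_t,s_t).$$

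The sum has at most $\ell$ terms. By Cauchy–Schwarz, the expression is at most $\sqrt{\phi(q_t,s_t)}<\sqrt\gamma$ in absolute value. □

### 4.3. The Cost of Tracking

Our first description of the tracked words is useful when $\tau$ is small, whatever the alphabet.

**Lemma 7** *W.h.p., every consistent DFA with $\nu\le M$ satisfies*

$$\Pr[x\text{ tracked}]\le2ML^2(\tau+4\delta)/\eta+o(1).$$

**Proof:** Along each tracked word, for $t\ge t_0$, let $v_t$ be the first member of $R(q_t)$ that is confusable with $s_t$. Form a graph whose nodes are all the pairs $(q_t,v_t)$ so obtained. Its edges join consecutive pairs and carry the letter read. Mark each node with the output of its state $q$. Also record the entry node of each length-$t_0$ prefix of a tracked word.

Let $W$ be the set of words that can be read in this graph from their entry node. It contains the tracked words. Along any path, the first coordinate follows $A$. So the graph determines $W$ and the restriction of $h$ to $W$, even if its nodes are renamed.

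Rename $(q,v)$ as $(v,i)$, where $i$ is the rank of $q$ among the states $q'$ with $v\in R(q')$. If the node occurs at time $t$ on a tracked word, all these $q'$ belong to $Q_{s_t}$. Hence $i\le m^{\tau+2\delta}$.

Given a name $(v,i)$ and a letter $a$, the name $(v',i')$ of a successor is specified by three choices:

- the state $s_t$, which is confusable with $v$ (at most $m^\delta$ choices);
- the state $v'$, which is confusable with the non-ambiguous state $s_t\cdot a$ (at most $m^\delta$ choices);
- the rank $i'$.

There are at most $nL$ nodes, each with at most $L$ successors per letter. The entry nodes cost $O(d^{t_0}\log m)=o(m)$ bits. Listing successors in breadth-first order therefore describes the graph with

$$B\le dnL^2(\tau+4\delta)\log m+o(m)\le2ML^2(\tau+4\delta)\,m+o(m)$$

bits.

For a fixed description, an example falls in $W$ and contradicts it with probability at least $\eta\Pr[W]$. The description survives the sample with probability at most $2^{-\eta\Pr[W]m}$. A union bound concludes the proof. □

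The second description gives the right constant when $d$ is large. Assume $0<c<1$, and fix a set $S$ of words before drawing the sample. To an example, associate its noise sign $\xi$ and the three variables

$$b=1_S(x),\qquad y=h(x)f(x),\qquad z=y\cdot1_{x\text{ tracked}}.$$

Let $P$ be the law of $(b,y,z,\xi)$, and $\hat P$ its empirical law on the sample. With subscripts denoting marginals, define

$$D_1=D(\hat P_{z,\xi}\|P_{z,\xi}),\qquad D_2=D(\hat P\|P),\qquad J=\frac c\tau D_1+D_2.$$

**Lemma 8** *W.h.p., every DFA $A$ with $\nu(A)\le M$ satisfies*

$$J\le\nu(A)\,\frac d{d-1}\Big(1+\frac{3\delta+L/d}\tau\Big)+o(1).$$

**Proof:** Call a transition tracked if some tracked word uses it after its first $t_0$ letters. Let $g$ be the number of tracked transitions. The *skeleton* of $A$ consists of:

- the outputs of its states and the sets $R(q)$;
- the state reached by each word of length $t_0$;
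- the tracked transitions, with their endpoints.

The sets $R(q)$ determine the sets $\Lambda(q)$ and the exceptional states. A word is tracked exactly when its run from time $t_0$ stays in the skeleton and meets the tracking condition. So the skeleton determines $z$ as a function of the word.

The sets $R(q)$ cost at most $nL\log m$ bits. The endpoint of a tracked transition $(q,a)$ lies in $Q_{v\cdot a}$, for some $v\in\Lambda(q)$ with $v\cdot a$ not exceptional. This leaves at most $Lm^{\tau+3\delta}$ choices. Everything else costs $o(m)$ bits. With $E=3\delta dn+nL$, a skeleton is therefore described by

$$(\tau g+E)\log m+o(m)$$

bits. The whole of $A$ needs at most $(dn-g+1)\log m$ more.

For each pair $(n,g)$, apply (1) once to the skeletons and once to the automata. We obtain

$$D_1\le(\tau g+E)\frac{\log m}m+o(1),\qquad D_2\le(dn-cg+E)\frac{\log m}m+o(1).$$

In $J$ the terms in $g$ cancel, leaving $J\le(dn+E/\tau)(\log m)/m+o(1)$. This is the claim. □

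### 4.4. The Optimal Oracle

It remains to minimize $J$, which is a finite-dimensional problem.

**Lemma 9** *Let $0<c<1$. Let $P$ and $\hat P$ be laws of $(b,y,z,\xi)$, with $b\in\{0,1\}$, $y,\xi\in\{-1,1\}$ and $z\in\{0,y\}$. Suppose that:*

*(i) under $P$, $\xi$ is independent of $(b,y,z)$ and equals $-1$ with probability $\eta$;*

*(ii) $\hat P(y=\xi)=1$;*

*(iii) $\mathbb E_P[y\,1_{z=0}]=0$;*

*(iv) $\hat P_{b,\xi}=P_{b,\xi}$.*

*Then $J\ge\Phi$. If $J=\Phi$, then*

$$\hat P(z=-1)=P(z=-1)=0,\quad\hat P(z=0)=P(z=0)=\sigma,\quad P(y=-1,b=1)=e^*P(b=1).\tag{3}$$

**Proof:** We may assume that $J$ is finite. Let $s=\hat P(z=0)$ and $\hat\rho=\hat P(\xi=-1\mid z=0)$, chosen arbitrarily if $s=0$.

Under $P$, the sign $y$ is determined when $z\ne0$ and is a fair coin when $z=0$. Under $\hat P$, it is determined by $\xi$. The chain rule gives

$$D_2=D_1+s+D_3,\qquad D_1=H(\eta)-sH(\hat\rho)+D(\hat P_z\|P_z),$$

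where $D_3\ge0$ is the conditional divergence of $b$ given $(y,z,\xi)$. Thus

$$\tau J=H(\eta)-s\big(H(\hat\rho)-\tau\big)+D(\hat P_z\|P_z)+\tau D_3.\tag{4}$$

Now write

$$s\big(H(\hat\rho)-\tau\big)=s\hat\rho\Big(\log\frac1\rho-\tau\Big)+s(1-\hat\rho)\Big(\log\frac1{1-\rho}-\tau\Big)-sD(\hat\rho\|\rho).$$

The first coefficient is positive because $\rho<1/2$. The second is nonnegative by the definition of $\rho$. Since $s\hat\rho\le\eta$ and $s(1-\hat\rho)\le1-\eta$, the right-hand side is at most $H(\eta)+D(\eta\|\rho)-\tau$. By (4), $J\ge\Phi$.

Equality forces $s\hat\rho=\eta$, $\hat\rho=\rho$, $\hat P_z=P_z$ and $D_3=0$. This proves the first two claims of (3). With (iii), it also gives $P(y=-1)=\sigma/2$.

Under $\hat P$, the event $\xi=-1$ now implies $z=0$ and $y=-1$. Under $P$, the event $y=-1$ implies $z=0$. Hence $D_3=0$ and (i) give $P(b=1\mid y=-1)=\hat P(b=1\mid\xi=-1)$. By (iv), this equals $P(b=1)$. □

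The pairs $(P,\hat P)$ form a compact set, on which $J$ is lower semicontinuous. So Lemma 9 has a *stable form*. For every $\epsilon>0$, there is $\epsilon'>0$, depending only on $c,\eta,\epsilon$, with the following property. If (i) and (ii) hold, (iii) and (iv) hold within $\epsilon'$, and $J\le\Phi+\epsilon'$, then $J\ge\Phi-\epsilon$ and (3) holds within $\epsilon$. Indeed, a sequence of counterexamples with $\epsilon'\to0$ would have a limit point contradicting the lemma.

## 5. Learning Curves and Votes

We begin with a guarantee that needs no assumption on the target.

**Theorem 1** *Let $c<\log(2-2\eta)$. There is $e<1/2$, depending only on $c$ and $\eta$, such that for every $d\ge2$ and every target, w.h.p. every smallest consistent DFA has error at most $e$.*

**Proof:** The assumption says that $\rho>\eta$, so $\Phi<1$. Lemmas 1 and 4 give $H(\eta)+D(\eta\|\mathrm{err}(A))\le\Phi+o(1)$. The left-hand side is continuous and increasing in the error on $[\eta,1)$, and equals 1 at $1/2$. □

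The next theorem applies to the output of any algorithm that fits the sample with $O(m/\log m)$ states.

**Theorem 2** *Let $d\ge2$ and $0<c\le1$, and fix $M$. For a random target, w.h.p. every consistent DFA with $\nu(A)\le M$ satisfies*

$$\Big|\mathrm{err}(A)-\frac12\Big|\le10\Big(\frac{M(1-c)}\eta\Big)^{1/5}+o(1).$$

**Proof:** By Lemmas 5, 6 and 7,

$$|1-2\,\mathrm{err}(A)|\le\sqrt\gamma+\frac{18M(\tau+4\delta)}{\eta\gamma^2}+o(1).$$

Let $\delta\to0$. If $0<M\tau/\eta<1$, take $\gamma=(M\tau/\eta)^{2/5}$. If $\tau=0$, let $\gamma\to0$. In the remaining case the bound is trivial. □

We can now prove the main result.

**Theorem 3** *Fix $\eta\in(0,1/2)$, $c\in[0,1]$ and $\epsilon>0$. Assume one of the following:*

*(a) $c=0$, $d\ge2$, and the target is arbitrary;*

*(b) $c=1$, $d\ge2$, and the target is random;*

*(c) $0<c<1$, $d$ is at least a constant $d_0(c,\eta,\epsilon)$, and the target is random.*

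*Let $S$ be a set of words, which may depend on the target but not on the sample. Then w.h.p. every smallest consistent DFA $A$ satisfies*

$$|\nu(A)-\Phi|\le\epsilon\qquad\text{and}\qquad\big|\Pr[x\in S,\ h(x)\ne f(x)]-e^*\Pr[S]\big|\le\epsilon.$$

*In particular, its error is within $\epsilon$ of $\min\{1/2,\ \eta/(2-2^c)\}$.*

**Proof:** In all cases, Lemma 4 gives $\nu(A)\le\Phi+o(1)\le1+o(1)$, so we may take $M=2$.

(a) Here $\Phi=H(\eta)$. In Lemma 1, both the divergence and the square must tend to zero. So $\mathrm{err}(A)\to\eta=e^*$, and both claims follow.

(b) Theorem 2 gives $\mathrm{err}(A)\to1/2$. Then $H(\eta)+D(\eta\|\mathrm{err}(A))\to1=\Phi$. By Lemma 1, $\nu(A)\to1$ and the square tends to zero.

(c) Take $\epsilon'\le\epsilon$ from the stable form of Lemma 9, applied with $\epsilon/2$. Choose $\gamma$ with $\sqrt\gamma<\epsilon'/2$, which fixes $L$. Then choose $\delta$ and $d_0$ so that the factor multiplying $\nu(A)$ in Lemma 8 is at most $1+\epsilon'/3$ for all $d\ge d_0$. W.h.p.,

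$$J\le\nu(A)+\epsilon'/2\le\Phi+\epsilon'.$$

Condition (i) holds by the definition of the noise, and (ii) by consistency. Condition (iii) holds within $\epsilon'$ by Lemma 6, and (iv) does by the law of large numbers. So (3) holds within $\epsilon/2$, and $\nu(A)\ge J-\epsilon'/2\ge\Phi-\epsilon$. □

In case (c), the first two parts of (3) exhibit the confidence oracle inside every smallest DFA. Up to $\epsilon$, the tracked words make up a fraction $1-\sigma$ of the sample, none of them is mislabeled, and fresh tracked words are classified correctly. On the untracked words, the DFA is uncorrelated with the target.

Table 1 evaluates the formula. It includes the four noise levels used by Janodet et al. (2004).

*Table 1. The limiting error $e^*$, and the exponent $1/\log(2-2\eta)$ at which the catastrophic range ends.*

| $\eta$ | exponent | $m=k^{1.25}$ | $m=k^{1.5}$ | $m=k^2$ | $m=k^4$ | fixed $k$ |
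|---|---|---|---|---|---|---|
| 5% | 1.08 | 19.3% | 12.1% | 8.5% | 6.2% | 5% |
| 10% | 1.18 | 38.6% | 24.2% | 17.1% | 12.3% | 10% |
| 15% | 1.31 | 50% | 36.4% | 25.6% | 18.5% | 15% |
| 20% | 1.47 | 50% | 48.5% | 34.1% | 24.7% | 20% |
| 40% | 3.80 | 50% | 50% | 50% | 49.3% | 40% |

The set $S$ in Theorem 3 shows that the errors do not concentrate on any region fixed in advance. This determines the behavior of a vote of independently trained automata, in the spirit of bagging (Breiman, 1996).

**Corollary 1** *Fix $T$ and $\epsilon>0$, and assume one of the cases of Theorem 3, with $d_0$ also depending on $T$. Let $h_1,\dots,h_T$ be smallest consistent DFA of $T$ independent samples, each selected from its own sample alone. W.h.p.:*

- *if $c<\log(2-2\eta)$, their majority vote has error at most $\exp(-2T(1/2-e^*)^2)+\epsilon$;*
- *otherwise, no function of their $T$ outputs beats the best constant classifier by more than $\epsilon$.*

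**Proof:** Apply Theorem 3 to the $t$-th sample, with a tolerance small enough in terms of $\epsilon$ and $T$. Use as sets $S$ the $2^t$ sets defined by the values of $f,h_1,\dots,h_{t-1}$.

By induction, the law of $(f,h_1f,\dots,h_Tf)$ on a random word is within $\epsilon$, in total variation, of a product law in which each of the last $T$ signs is $-1$ with probability $e^*$. If $e^*<1/2$, apply Hoeffding's inequality. If $e^*=1/2$, the outputs $(h_1,\dots,h_T)$ are independent of $f$ under this product law. □

In the first case, the vote also simulates a confidence oracle. Give a new example the confidence equal to its label times $T^{-1}\sum_th_t(x)$. Except with the probability bounded in the corollary, this confidence is positive exactly when the label is correct.

## 6. Conclusion

We have computed the size and the error of the smallest DFA that fits a noisy sample. Unlike the shortest program, it goes through a catastrophic range of polynomial length, and its error then decreases continuously to the noise rate. The exponent $1/\log(2-2\eta)$ suffices for weak learning of every target. No smaller exponent guarantees an advantage uniformly over alphabets.

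Two questions remain open. We have not proved the exact curve for a fixed small alphabet and $0<c<1$, where Theorems 1 and 2 give only bounds. Our results also concern the objective of state merging. They do not give an efficient way to reach it, and the learning curve of a particular greedy order, such as that of RPNI, may be different.
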